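# WHICH ERRORS DOES ENTROPY MINIMIZATION CORRECT, AND FOR HOW LONG?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Entropy minimization on unlabeled test data often raises accuracy and later destroys it. Early-stage guarantees leave the main question open: *which classifiers does the algorithm reach over a whole run, and when?* We answer it in the small-step limit for smooth multiclass networks with a trainable logit scale, under nondegeneracy conditions. As confidence grows, the mean gradient shrinks while its noise grows. We prove that the learning curve therefore converges to a deterministic staircase. Its plateaus are low-density decision boundaries, and their order is given by minimum spanning forests. For step size $\eta$, every jump time, including collapse, is asymptotic to an explicit multiple of $\eta^{-5/2}\log^{-3/2}(1/\eta)$. This gives a necessary and sufficient condition for successful adaptation. Under isotropic parameter coupling, a boundary is abandoned exactly when an observable clock reaches the logarithm of its support-to-leakage ratio. The algorithm then finds the sparsest boundary in any well that contains its first plateau, however many spurious boundaries intervene. It can thus correct an entire cluster that gradient flow misclassifies forever.

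## 1 INTRODUCTION

Test-time adaptation (TTA) commonly updates a classifier by stochastic gradient descent (SGD) on the entropy of its own predictions (Grandvalet & Bengio, 2004; Wang et al., 2021). On long streams, accuracy first rises and then falls (Press et al., 2023; 2024). Anonymous (2026) proposed that adaptation succeeds when support within classes outweighs leakage between them, and proved two separate versions of this principle. A learner that recovers clusters and minimizes a graph-cut objective identifies their labels. Entropy descent corrects shallow errors during a short window, provided that its initial update points the right way at every sample. Neither result shows that entropy minimization finds the semantic cut, or explains why it later abandons it.

We determine the whole run. Let $\gamma$ be the scale of the logits. Only a fraction of order $1/\gamma$ of the samples is close enough to the decision boundary to matter, and each such sample has a gradient of order $\gamma$. Samples on opposite sides almost cancel, so the mean gradient has order $1/\gamma$ while its variance has order $\gamma$. The effective temperature of SGD is thus proportional to $\eta\gamma^2$, and entropy descent never decreases $\gamma$. The algorithm anneals in reverse.

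The heating is slow enough that each escape from a low-density boundary has a deterministic time and destination in the limit. Minibatch noise, which the early-stage analysis treats as a penalty, causes both the correction of deep errors and the eventual collapse.

Our contributions are: (1) **Learning curve:** the exact limit of the trajectory from initialization to collapse, with a necessary and sufficient condition for success (Theorem 3.2, Corollary 3.3). (2) **Identification:** static support-over-leakage conditions under which entropy minimization itself finds the semantic cut (Theorem 4.1, Proposition 4.3). (3) **Stopping:** label-free rules that return this cut (Corollary 5.1).

## 2 Related Work

**Theory of TTA and self-training.** Chen et al. (2020) and Frei et al. (2022) analyze linear classifiers on structured mixtures. Zhou et al. (2026) assume local alignment between proxy and task gradients. Hoang et al. (2024) analyze collapse in a Gaussian-mixture model, and Wu et al. (2026) study the benefit and harm of iterated self-training in linear regression. We know of no earlier limit theorem for a full run of entropy minimization on nonlinear classifiers. Our mechanism is consistent with the growth of gradient norms before collapse reported by Niu et al. (2025).

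**Boundary layers and low-density separation.** Liu et al. (2026) and Kühn et al. (2026) obtain $t^{1/3}$ growth of logits in supervised learning. Lemma A.1 is an unlabeled, nonlinear counterpart of the latter's boundary-layer expansion. For hyperplanes, our potential is the objective of Pavlidis et al. (2016). Ranking clusters by persistence is the approach of Chazal et al. (2013).

**Metastability.** Action functionals, embedded chains and spanning-forest estimates come from Freidlin & Wentzell (2012, Chapter 6). Cameron (2014) relates the reversible case to minimum spanning trees, and Mori et al. (2022) derive logarithmic barriers for SGD whose noise is proportional to the loss. Azizian et al. (2025) determine the exponential order of hitting times for SGD at a fixed temperature. Here the temperature is generated by the trajectory. The transition times become polynomial in $1/\eta$, and we obtain their leading constants.

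## 3 The Learning Curve of Entropy Minimization

### 3.1 Problem Setup and Assumptions

**Online adaptation.** The target distribution $Q$ on $\mathbb R^d\times[K]$ has an input marginal $\mu$ with a smooth, compactly supported density $p$. The logits are $\gamma g_\phi(x)\in\mathbb R^K$, where $g$ is smooth and $\gamma>0$ is a trainable scale. The parameter $\phi$ lies in a smooth embedded manifold $\mathcal P$, such as Euclidean space or a product of spheres for normalized weights. Write $\nabla$ for the tangential gradient in $\phi$, and $\Pi$ for nearest-point projection onto $\mathcal P$. The target risk is $\mathcal R(\phi):=Q(\arg\max g_\phi(X)\ne Y)$.

Let $H(z)$ be the entropy of $\mathrm{softmax}(z)$. Let $\widehat E_t(\phi,\gamma)$ be the average of $H(\gamma g_\phi(X))$ over $B$ fresh samples from $\mu$. From a fixed source model $(\phi_0,\gamma_0)$, the algorithm runs

$$\phi_{t+1}=\Pi\big(\phi_t-\eta\nabla\widehat E_t(\phi_t,\gamma_t)\big),\qquad \gamma_{t+1}=\gamma_t-\eta\,\partial_\gamma\widehat E_t(\phi_t,\gamma_t).\tag{1}$$

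We fix $B$ and let $\eta\to0$.

**Boundary density and coupling.** On the wall where logits $j$ and $k$ tie and exceed all others, let $\nu^{jk}_\phi$ be surface measure weighted by $p/|\nabla_x(g_j-g_k)|$. Define

$$F(\phi):=\sum_{j<k}\nu_\phi^{jk}(\mathbb R^d),\qquad M(\phi):=\sum_{j<k}\int\nabla(g_j-g_k)\nabla(g_j-g_k)^\top d\nu^{jk}_\phi .$$

Thus $F$ measures the density of target data at the decision boundary. For $K=2$, $M$ has the same nonzero spectrum as the operator on $L^2(\nu_\phi^{12})$ defined by the parameter-gradient coupling kernel of Anonymous (2026).

**Collapse.** Fix a compact set $\Omega\subset\mathcal P$ with nonempty boundary, and let $\tau$ be the first time that $\phi_t\notin\Omega$. We call this exit *collapse* and denote it by $\dagger$. The intended choice of $\Omega$, when compact, is the set of models that predict every class with probability at least some small $m_0$.

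**Assumption 3.1 (Regular Landscape).** There is a connected open set $\mathcal O\supset\Omega$ such that the following hold.

**(A1) Transversal Ties.** For $\phi\in\mathcal O$ and $x\in\operatorname{supp}p$, if the maximal logits have indices $j_0,\dots,j_r$, then the vectors $\nabla_x(g_{j_a}-g_{j_0})$, $1\le a\le r$, are linearly independent.

**(A2) Nondegenerate Coupling.** $M(\phi)$ is positive definite on the tangent space at each $\phi\in\mathcal O$. In particular, $F>0$.

**(A3) Isolated Valleys.** The critical points of $F$ in $\Omega$ are nondegenerate and interior. We call the local minima *valleys* and denote their finite set by $\mathcal V$.

**(A4) Source Orientation.** The gradient flow of $\mathbb EH(\gamma g_\phi(X))$ from $(\phi_0,\gamma_0)$ keeps $\phi$ in the interior of $\Omega$, and $\phi$ converges to a valley $r_0$.

A2 says that every parameter direction moves the boundary. For example, take a binary head $w\cdot x+b$ with $|w|=1$ on frozen features, where $d\geq2$ and $p$ is positive inside its convex support. Then A1 and A2 hold for all hyperplanes that meet the interior of the support, and the intended $\Omega$ is compact. They also hold for a logit gap $x_1-u_\phi(x_2,\dots,x_d)$ wherever $F>0$, if $u$ is an analytic network of any depth with linearly independent parameter derivatives. By Lemma A.1, A4 holds whenever $\phi_0$ is near a valley and $\gamma_0$ is large.

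**Transition costs.** Taking the infimum over all durations and all piecewise smooth paths $\omega$ in $\mathcal O$ from $\phi$ to $\phi'$, set

$$V(\phi,\phi'):=\inf_\omega\frac14\int(\dot\omega+\nabla F)^\top M^{-1}(\dot\omega+\nabla F),\qquad V(\phi,\dagger):=\min_{\phi'\in\partial\Omega}V(\phi,\phi').\tag{2}$$

The quantity minimized over $\omega$ is the *action* of the path.

A *forest* is an acyclic directed graph on $\mathcal V\cup\{\dagger\}$ with at most one edge leaving each valley and none leaving $\dagger$. Its *roots* are the vertices with no outgoing edge. Its cost is the sum of $V(i,j)$ over its edges. At level $\lambda>0$, an *optimal forest* minimizes

$$\operatorname{cost}(f)+\lambda\cdot\#\{\text{roots of }f\}.\tag{3}$$

**No ties.** We also assume that the optimal forest is unique for all but finitely many $\lambda$. This holds, for instance, if distinct forests have distinct costs. There are then levels $0=\lambda_0<\lambda_1<\dots<\lambda_L<\lambda_{L+1}=\infty$ and a unique optimal forest $f_n$ on each interval $(\lambda_n,\lambda_{n+1})$. The forest $f_0$ has no edges, and the only root of $f_L$ is $\dagger$.

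**Itinerary.** For $n\geq1$, let $r_n$ be the root reached from $r_{n-1}$ in $f_n$. Let $m$ be the first index with $r_m=\dagger$. The *itinerary* is the sequence $r_0,\dots,r_{m-1}$, in which repetitions are allowed. It does not depend on $\eta$, on $B$ or on the labels.

### 3.2 Theoretical Guarantees

Put $\ell:=\log(1/\eta)$ and $\kappa:=(\pi^2-6)/(12\pi^2)$. Define the *clock* and the time scale

$$\theta_t:=\frac{\kappa\,\eta\,\ell\,\gamma_t^2}{B},\qquad N:=\frac{1}{\pi^2\eta^{5/2}}\Big(\frac{B}{\kappa\ell}\Big)^{3/2}.$$

For $0\le n\le m$, let

$$s_n:=\sum_{k<n}\frac{\lambda_{k+1}^{3/2}-\lambda_k^{3/2}}{F(r_k)} .$$

Set $\bar\phi(s):=r_n$ on $[s_n,s_{n+1})$, and $\bar\phi(s):=r_{m-1}$ for $s\ge s_m$.

**Theorem 3.2 (Staircase Law).** *Suppose Assumption 3.1 holds and there are no ties. As $\eta\to0$, in probability,*

$$\frac{\tau}{N}\to s_m,\qquad \frac1N\sum_{t<\tau}\big|\phi_t-\bar\phi(t/N)\big|\to0,\qquad \theta_{\lfloor s_nN\rfloor\wedge\tau}\to\lambda_n\quad(n\le m).$$

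Appendix A gives the proof, and the idea is as follows. The parameter behaves like a diffusion with drift $-\nabla F$ and covariance $2TM$, where $T=\theta/\ell$. A transition of cost $V$ needs about $e^{V/T}=\eta^{-V/\theta}$ relaxation times. The clock stays near each value for $\eta^{-1+o(1)}$ relaxation times. The transition therefore changes from very unlikely to almost immediate as $\theta$ passes $V$. The forests account for transitions that are followed by a return.

By A1, tied logits have probability zero, so $\mathcal R$ is continuous on $\mathcal O$. This gives the following consequence.

**Corollary 3.3 (Exact Condition for Success).** *In the setting of Theorem 3.2, let $R_0$ differ from every $\mathcal R(r_n)$. The fraction of steps $t<\tau$ with $\mathcal R(\phi_t)<R_0$ converges in probability to*

$$\frac1{s_m}\sum_{n<m:\ \mathcal R(r_n)<R_0}(s_{n+1}-s_n).$$

*The limit is positive if and only if the itinerary contains a valley of risk below $R_0$.*

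## 4 When Does Entropy Minimization Find the Semantic Cut?

**Support and leakage.** Call the coupling *isotropic* if $M=F\cdot I$ on the tangent spaces of $\mathcal O$. This holds automatically when the adapted parameter is a threshold on a frozen score. In higher dimensions, it says that the metric used for gradient descent is the normalized coupling $M/F$.

The *leakage* of a valley $i$ is $F(i)$. Its *support* $P(i)$ is the infimum of $\max_\omega F$ over paths $\omega$ in $\Omega$ that lead from $i$ to $\partial\Omega$ or to a valley with smaller $F$. It is the density that the boundary must cut through to reach a sparser valley or to collapse.

**Theorem 4.1 (Support over Leakage).** *In the setting of Theorem 3.2, suppose the coupling is isotropic.*

*(i) If the itinerary contains $i$, it leaves $i$ exactly at clock value $\log(P(i)/F(i))$.*

*(ii) Each jump from one valley to another strictly decreases $F$.*

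*(iii) Let $G$ be a component of a sublevel set $\{F<c\}$ that contains $r_0$ and whose closure lies in the interior of $\Omega$. If $F$ has a unique minimizer $\star$ on $G$, then the itinerary contains $\star$.*

Suppose the semantic boundary is the sparsest one in some such well $G$. Then entropy minimization finds it, whatever the number and depth of the spurious valleys. No condition on the direction of the initial update is needed.

The proof in Appendix B identifies the optimal forests with minimum spanning trees. Anonymous (2026) selects a semantic scale by cutting a spanning tree at its widest merge gap. Entropy minimization sweeps through the merge levels of its own tree, one plateau at a time.

**Example 4.2 (Correcting a Cluster with No Correct Prediction).** Let $d=1$ and $g_\phi(x)=(0,x-\phi)$, so that $F=M=p$. Suppose $p$ has three modes inside the interval $\Omega$, with heights $P_1,P_2,P_3$ from left to right. They are separated by valleys $\star<o$ of heights $F_\star$ and $F_o$, and all heights are generic. Let $\star$ be the true class boundary and let $r_0=o$. Gradient flow then misclassifies the whole middle cluster in the limit.

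The first level $\lambda_1$ is the smallest of $\log(P_2/F_o)$, $\log(P_3/F_o)$, $\log(P_2/F_\star)$ and $\log(P_1/F_\star)$. In the second case the model collapses directly. In the last two cases $\star$ ceases to be a root before it is reached. Hence SGD has a plateau of zero risk if and only if

$$P_2<P_3,\qquad F_\star<F_o,\qquad P_2/F_o<P_1/F_\star .$$

This plateau runs from clock $\log(P_2/F_o)$ to clock $\log(\min\{P_1,P_3\}/F_\star)$, and collapse follows.

**General coupling.** Without isotropy, a margin between transition costs still gives a simple sufficient condition.

**Proposition 4.3.** *In the setting of Theorem 3.2, suppose a valley $\star$ satisfies*

$$h_{\rm in}:=\max_{i\in\mathcal V}V(i,\star)\ <\ h_{\rm out}:=\min\Big\{\min_{i\in\mathcal V}V(i,\dagger),\ \min_{j\in\mathcal V\setminus\{\star\}}V(\star,j)\Big\}.$$

*Then the itinerary is at $\star$ throughout the clock interval $(h_{\rm in},h_{\rm out})$.*

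Networks with redundant parameters violate A2 and A3. The time scale persists if their coupling kernel is nonnegative, which is the property that propagates corrections in Anonymous (2026).

**Proposition 4.4.** *Let $K=2$, put $\tilde g:=g_1-g_2$, and assume A1. For $\phi\in\Omega$, suppose that $F>0$ and that $\langle\nabla\tilde g(x),\nabla\tilde g(x')\rangle\ge0$ for all $x,x'$ on the decision boundary, strictly when $x=x'$. Suppose gradient flow stays in the interior of $\Omega$ and converges to a point of a component of $\{F<c\}$ whose closure also lies in that interior. Then $\Pr(c_-N\le\tau\le c_+N)\to1$ for some constants $0<c_-<c_+$.*

## 5 Label-Free Stopping

The clock is a function of $\gamma_t$ and is therefore observable. Theorem 3.2 and the clock estimate (8) in Appendix A give two stopping rules.

**Corollary 5.1.** *In the setting of Theorem 3.2:*

*(i) Let $\lambda_n\le\lambda<\lambda'\le\lambda_{n+1}$ with $n<m$. An iterate drawn uniformly from those with $t<\tau$ and $\theta_t\in(\lambda,\lambda')$ converges in probability to $r_n$.*

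*(ii) For fixed $0<\varepsilon<1-s_{m-1}/s_m$, an iterate drawn uniformly from the last $\varepsilon\tau$ steps before collapse converges in probability to $r_{m-1}$.*

In Theorem 4.1(iii), suppose that $\star$ is the sparsest of all valleys. Part (ii) of that theorem then gives $r_{m-1}=\star$. Running until collapse and rolling back a short distance therefore returns $\star$.

## 6 Conclusion

With a trainable logit scale, entropy minimization raises its own temperature and visits low-density boundaries in a predictable order. One law determines which errors it corrects, how long the corrections last and when it collapses.

The results concern smooth models, fresh samples, plain SGD and an additively updated scalar scale. They do not cover the finite-pool, fixed-head ReLU model of Anonymous (2026). They are also asymptotic: the temperature has order $1/\log(1/\eta)$, so convergence may be slow, and we report no experiments.

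## A Proofs for the Staircase Law

### A.1 Preliminaries and proof structure

**Notation.** Let $h$ be binary entropy as a function of the logit gap. Then $h'(s)=-s\sigma'(s)$, where $\sigma$ is the logistic function. Put

$$c_1:=\int h=\int s^2\sigma'=\frac{\pi^2}3,\qquad c_2:=\int (h')^2=\frac{\pi^2-6}{18},$$

so that $\kappa=c_2/(2c_1)$. Define $a_t:=c_1\eta/\gamma_t$ and $T_t:=\theta_t/\ell$. The *flow time* of a set of steps is the sum of their $a_t$.

We write $\mathbb E_t$ for conditional expectation given the past. "With high probability" (w.h.p.) means with probability tending to one. A probability is *negligible* if it is $O(\eta^k)$ for every $k$. Constants $c,C$ never depend on $\eta$.

Let $\mathcal H(\phi,\xi):=\xi^\top M\xi-\xi\cdot\nabla F$, the Legendre transform of the Lagrangian in (2). Fix $b>0$ small enough that

$$\mathcal H(\phi,b\nabla F)\le-\tfrac b2|\nabla F|^2\quad\text{on }\Omega.\tag{4}$$

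**Properties of the costs.**

- **(V1)** $V$ satisfies the triangle inequality. It is locally Lipschitz, since a short unit-speed path costs at most a constant times its length.
- **(V2)** $U=V(\phi',\cdot)$ satisfies $\mathcal H(\phi,\nabla U)\le0$ wherever it is differentiable. Indeed, by V1 its derivative in each direction is at most the Lagrangian at that velocity.
- **(V3)** The Lagrangian is at least $(\dot\omega\cdot\nabla F)_+/\|M\|$. Hence $v_\varepsilon:=\min_{i\in\mathcal V}\inf_{|\phi-i|\ge\varepsilon}V(i,\phi)$ is positive.
- **(V4)** Every $\phi\in\Omega$ has $V(\phi,j)=0$ for some $j\in\mathcal V\cup\{\dagger\}$. Descending gradient lines cost nothing, and they reach $\partial\Omega$ or converge to a critical point. A critical point that is not a valley is a limit of points with smaller $F$. Continuity and induction on the critical value give the claim.

For a critical point $i$ and $j\in\mathcal V\cup\{\dagger\}$, call $(i,j)$ *usable* if $j=\dagger$ or $V(i,j)<V(i,\dagger)$. Every edge of $f_n$ is usable. Otherwise, redirecting it to $\dagger$ would contradict uniqueness.

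**Proof structure.** Section A.2 computes the moments of one step. Section A.3 controls the clock and the initial phase. Section A.4 estimates transitions between valleys, and Section A.5 converts these estimates into statements about forests. Section A.6 combines the results.

### A.2 Moments of one step

Let $D(z):=-\sum_j z_j\,\partial_jH(z)$. This is the variance of $z_j$ when $j\sim\mathrm{softmax}(z)$, so it is nonnegative and bounded. The increment of $\gamma$ in (1) is $\eta/\gamma_t$ times the batch average of $D(\gamma_tg_{\phi_t})$.

**Lemma A.1 (Boundary layer).** *Under A1, $F$ and $M$ are smooth. As $\gamma\to\infty$, locally uniformly on $\mathcal O$,*

$$\gamma\,\mathbb E\nabla H(\gamma g_\phi)\to c_1\nabla F,\qquad \gamma^{-1}\mathbb E\big[\nabla H(\gamma g_\phi)\nabla H(\gamma g_\phi)^\top\big]\to c_2M,\qquad \gamma\,\mathbb ED(\gamma g_\phi)\to c_1F.$$

*Proof.* Work near a fixed parameter, and use a finite smooth partition of unity on $\operatorname{supp}p$. Consider one piece $\chi$, supported near a point whose maximal logits have indices $j_0,\dots,j_r$. The other logits trail by a fixed amount there. Deleting them changes all three integrands by $O(e^{-c\gamma})$, and if $r=0$ nothing remains.

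If $r\ge1$, A1 lets us extend $y_a:=g_{j_a}-g_{j_0}$ to local coordinates that depend smoothly on $\phi$. For smooth $A(\phi,x)$, the image of $A\chi p\,dx$ under $y$ therefore has a density $q_A(\phi,y)$ that is smooth and compactly supported in $y$.

Regard $H$ and $D$ as functions of $y$, with $y_0=0$. Each expression in the lemma is then a sum of terms $\gamma\int \Psi(\gamma y)\,q(\phi,y)\,dy$. The respective pairs $(\Psi,q)$ are

$$(H,\ \nabla q_1),\qquad(\partial_aH\,\partial_{a'}H,\ q_{\nabla y_a\nabla y_{a'}^\top}),\qquad(D,\ q_1).$$

In each case $|\Psi(y)|\le Ce^{-\operatorname{gap}(y)/2}$, where $\operatorname{gap}(y)$ is the difference between the two largest of $y_0,\dots,y_r$.

On the cone where these two have indices $j,k$, substitute $s=\gamma(y_j-y_k)$ and apply dominated convergence. The limit is the integral of $q$ over the wall, multiplied by the integral over $s$ of the two-class version of $\Psi$. The two-class versions of $H$, its gradient and $D$ are $h(s)$, $h'(s)(e_j-e_k)$ and $s^2\sigma'(s)$.

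The coarea formula identifies the wall integrals with integrals against $\chi\nu^{jk}_\phi$. This gives the three limits and the smoothness of $F$ and $M$. Convergence is uniform in $\phi$ because the functions $q(\phi,\cdot)$ are equicontinuous and the measures $\gamma|\Psi(\gamma y)|\,dy$ have uniformly bounded mass on compact sets. □

In the next lemma, $\phi_t$ ranges over a compact subset of $\mathcal O$ and the clock is bounded. The symbol $\mathrm{err}$ denotes a bounded quantity that tends to zero uniformly as $\eta\to0$ and $\gamma_t\to\infty$.

**Lemma A.2 (One step).** *Let $\zeta_t:=\phi_{t+1}-\phi_t$. Then $|\zeta_t|\le C\sqrt\eta$, $\ 0\le\gamma_{t+1}-\gamma_t\le Ca_t$, and*

$$\mathbb E_t\zeta_t=a_t(-\nabla F+\mathrm{err}),\qquad \mathbb E_t\zeta_t\zeta_t^\top=2a_tT_t(M+\mathrm{err}),\tag{5}$$

$$\mathbb E_t\big[\theta_{t+1}^{3/2}-\theta_t^{3/2}\big]=(F+\mathrm{err})/N.\tag{6}$$

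*For a fixed smooth $U$ and $0<\beta\le C\ell$,*

$$\log\mathbb E_te^{\beta(U(\phi_{t+1})-U(\phi_t))}=\beta a_t\big(\beta T_t\nabla U^\top M\nabla U-\nabla U\cdot\nabla F+\mathrm{err}\big).\tag{7}$$

*Proof.* The unprojected step $v$ has $|v|\le C\eta\gamma_t\le C\sqrt\eta$. By Lemma A.1, its mean is $a_t(-\nabla F+\mathrm{err})$. Its second moment is $\eta^2\gamma_tB^{-1}c_2(M+\mathrm{err})+O(a_t^2)$. Here $\eta^2\gamma_tc_2/B=2a_tT_t$ and $a_t/T_t=O(\gamma_t^{-3})$. Since $\zeta_t=v+O(|v|^2)$ and $T_t=O(1/\ell)$, we obtain (5).

Boundedness of $D$ gives the bound on the increment of $\gamma$. Lemma A.1 gives $\mathbb E_t[\gamma_{t+1}^3-\gamma_t^3]=\pi^2\eta(F+\mathrm{err})$. This is (6), because $\theta_t^{3/2}=\gamma_t^3/(\pi^2\eta N)$.

The exponent $z$ in (7) is $O(\ell\sqrt\eta)$, so $\mathbb E_te^z=1+\mathbb E_tz+(\frac12+o(1))\mathbb E_tz^2$. Taylor's formula and (5) give (7). □

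If $\beta T_t\le1$, the right side of (7) is at most $\beta a_t(\mathcal H(\phi_t,\nabla U)+\mathrm{err})$.

### A.3 The clock and the initial phase

**Lemma A.3.** *Assume A1 and $F>0$ on $\Omega$. Suppose gradient flow stays in the interior of $\Omega$ and converges to $\phi_\infty\in G$, where $G$ is a component of $\{F<c\}$ with closure in that interior.*

*(i) Fix $\theta_{\max}$, and let $\tau^*$ be the first time that $\phi_t\notin\Omega$ or $\theta_t>\theta_{\max}$. Then $\tau^*\le CN$ w.h.p., and in probability*

$$\sup_{t\le\tau^*}\Big|\theta_t^{3/2}-\frac1N\sum_{u<t}F(\phi_u)\Big|\to0.\tag{8}$$

*(ii) For every small $w>0$, w.h.p. there is no collapse before clock $2w$, and the iterates lie in $G$ from a time $O(1/\eta)$ until that clock value.*

*Proof.* Along the flow, $\dot\gamma=\mathbb ED(\gamma g_\phi)/\gamma$ is continuous and positive, so $\gamma\to\infty$. For fixed $u$, the inequalities of Doob and Gronwall show that the first $u/\eta$ iterates converge uniformly in probability to the flow on $[0,u]$. Thus, for any $\gamma_*$, there is a time $t_0=O(1/\eta)$ at which w.h.p. $\gamma_{t_0}\ge\gamma_*$ and $\phi_{t_0}$ lies in any prescribed neighborhood of $\phi_\infty$.

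(i) Sum (6) up to time $\tau^*\wedge CN$. The first $t_0=o(N)$ steps contribute $o(1)$, and the later errors are arbitrarily small when $\gamma_*$ is large. Each increment of $\theta^{3/2}$ lies in $[0,C\eta^{-1/2}/N]$ and has conditional mean $O(1/N)$. The martingale part therefore has variance $O(\eta^{-1/2}/N)\to0$. Doob's inequality gives (8) up to time $\tau^*\wedge CN$. Since $\min_\Omega F>0$, a large $C$ forces $\tau^*\le CN$ w.h.p.

(ii) By Sard's theorem and compactness, some interval $[u,u+3d]\subset(F(\phi_\infty),c)$ with $d>0$ contains no critical value of $F$ on $\overline G$. Put $\beta:=\ell/(2w)$ and $Z_t:=e^{\beta b(F(\phi_t)-u)}$. Start at $t_0$, and stop when $F\ge u+2d$ or the clock reaches $2w$. Since steps are small, the process cannot leave $G$ earlier.

For large $\gamma_*$, (4) and (7) give $\mathbb E_tZ_{t+1}\le Z_t$ when $F(\phi_t)\ge u$. Otherwise $Z_{t+1}\le2$. The probability of reaching $F\ge u+2d$ within $CN$ steps is therefore at most $(1+2CN)\eta^{bd/w}$. This tends to zero if $w<bd/3$. □

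While the clock is in $[w,\theta_{\max}]$, we have $Na_t\asymp1/(\eta\ell)$. So (8) gives, w.h.p. and uniformly over time intervals in this range before collapse,

$$c\,\eta\ell\cdot(\text{flow time})-o(1)\ \le\ \text{clock increment}\ \le\ C\eta\ell\cdot(\text{flow time})+o(1).\tag{9}$$

### A.4 Transitions between valleys

Surround each critical point in $\Omega$ by a ball of radius $\rho$, and fix $S\ge1$. A *block* starts in one of these balls. It ends at collapse, or at the first time when at least $S$ units of flow time have passed and the iterate is in a ball. A *leg* starts in the ball of a valley and consists of consecutive blocks, up to the first one that ends at a valley or at $\dagger$.

**Lemma A.4 (Legs).** *Fix $w>0$, a small $\varepsilon>0$ and $0<\delta\le w/4$. For small $\rho$ and then large $S$, the following hold for small $\eta$. They are conditional on any past and uniform in the starting clock $\theta\in[w,\theta_{\max}]$.*

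*(i) A leg from $i$ ends at $j\ne i$ with probability at most $\eta^{(V(i,j)-\delta)/\theta}$. If $(i,j)$ is usable, the probability is at least $\eta^{(V(i,j)+\delta)/\theta}$.*

*(ii) Except with negligible probability, a leg lasts at most $\eta^{-\delta/w}$ units of flow time. Likewise, from any point of $\Omega$, a ball or $\dagger$ is reached within flow time $\ell$.*

*(iii) A leg from $i$ leaves the $\varepsilon$-ball around $i$ with probability at most $\eta^{(v_\varepsilon-\delta)/\theta}$.*

*Proof.* Put $T:=\theta/\ell$, so that $e^{-v/T}=\eta^{v/\theta}$. Freeze $\gamma$ if the elapsed flow time exceeds $\eta^{-1/4}$. This affects only paths that violate (ii). By Lemma A.2, $\gamma$ changes by $O(\eta^{-1/4})$, whereas $\gamma\asymp(\eta\ell)^{-1/2}$. Thus $T_t=(1+o(1))T$ throughout, and we can choose $\beta=(1-o(1))/T$ with $\beta T_t\le1$.

Let $q$ be the number of critical points in $\Omega$, and put $\delta_1:=\delta/(4q)$. Choose $\rho<\varepsilon$ so that unit-speed geodesic segments within the balls cost at most $\delta_1/10$.

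*Lower bound for a block.* For each usable pair $(i,j)$, fix a path of action at most $V(i,j)+\delta_1/4$. If $j\ne\dagger$, choose its action below $V(i,\dagger)$ as well, so that it stays in the interior of $\Omega$. If $j=\dagger$, let it end just outside $\Omega$. Take $S$ to exceed all these durations by at least one. Prepend a segment from the starting point to $i$ and a rest at $i$. This gives a path $\omega$ of duration $S$ and action at most $V(i,j)+\delta_1/2$.

Let $\xi:=\frac12M(\omega)^{-1}(\dot\omega+\nabla F(\omega))$, evaluated at the elapsed flow time. The action of $\omega$ is $\int\xi^\top M(\omega)\xi$. Define $\widetilde\Pr$ by reweighting each step by $e^{\xi\cdot\zeta_t/T_t}$ and normalizing. Do this until flow time $S$, or until the iterate is more than $\rho_1$ from $\omega$, where $\rho_1$ is small.

The exponents are $o(1)$. By (5), a reweighted step therefore has mean $a_t(-\nabla F(\phi_t)+2M(\phi_t)\xi+o(1))$ and second moment $O(a_tT)$. Its relative entropy with respect to the original step is $(a_t/T)(\xi^\top M(\phi_t)\xi+o(1))$.

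Since $\dot\omega=-\nabla F(\omega)+2M(\omega)\xi$, Doob's and Gronwall's inequalities show that the event $A$ of staying within $\rho_1$ of $\omega$ has $\widetilde\Pr(A)\to1$. The total relative entropy $\mathrm{KL}$ is at most $(V(i,j)+\delta_1/2+O(\rho_1)+o(1))/T$. The data-processing inequality gives $\widetilde\Pr(A)\log(1/\Pr(A))\le\mathrm{KL}+\log2$. On $A$ the block ends at $j$, so

$$\Pr(\text{block from }i\text{ ends at }j)\ge e^{-(V(i,j)+\delta_1)/T}.\tag{10}$$

*Upper bound for a block.* Fix a critical point $i$. Mollify $V(i,\cdot)$ in charts and glue with a partition of unity. By V2 and the convexity of $\mathcal H$ in $\xi$, for any $\varepsilon_1>0$ this gives a smooth $U_1$ with $|U_1-V(i,\cdot)|\le\varepsilon_1$ and $\mathcal H(\phi,\nabla U_1)\le\varepsilon_1$ near $\Omega$.

Set $U:=(1-\alpha)U_1+\alpha bF$. Convexity and (4) give

$$\mathcal H(\phi,\nabla U)\le\varepsilon_1-\tfrac12\alpha b|\nabla F|^2 .$$

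Choose $\alpha$ and then $\varepsilon_1$ small enough that three conditions hold: $|U-V(i,\cdot)|\le\delta_1/10$; $\ 2\varepsilon_1(S+1)\le\delta_1/10$; and $\mathcal H(\phi,\nabla U)\le-\varepsilon_1$ outside the balls.

After flow time $S$, the block stays outside the balls until it ends. Let $A_t\le S+1$ be the flow time of those steps before $t$ that began before flow time $S$. By (7), $\exp(\beta[U(\phi_t)-2\varepsilon_1A_t])$ is a supermartingale during the block. The maximal inequality gives

$$\Pr\big(V(i,\phi_t)\ge v\text{ at some time in the block}\big)\le e^{-\beta(v-\delta_1/2)}.\tag{11}$$

A collapsing step lands within $o(1)$ of $\partial\Omega$. Hence, for $j$ any critical point or $\dagger$,

$$\Pr(\text{block from }i\text{ ends at }j)\le e^{-(V(i,j)-\delta_1)/T}.\tag{12}$$

If the first block of a leg stays in the $\varepsilon$-ball around $i$, the leg ends with that block. So (11) proves (iii).

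*Durations.* Outside the balls, (4) and (7) make $\exp(\beta[bF(\phi_t)+c\cdot\text{flow time}])$ a supermartingale for some $c>0$. Staying in $\Omega$ but outside the balls for flow time $\ell$ thus has probability at most $e^{\beta(C-c\ell)}$, which is negligible.

By V4, each critical point that is not a valley belongs to a usable pair of cost zero. By (10), a block from such a point ends the leg with probability at least $e^{-\delta_1/T}$. Except with negligible probability, a leg therefore has at most $n_0:=\lceil e^{2\delta_1/T}\rceil+1$ blocks, each of flow time at most $S+1+\ell$. This proves (ii).

*From blocks to legs.* The lower bound in (i) follows from (10). For the upper bound, erase loops from the sequence of block endpoints. What remains is a chain from $i$ to $j$ with at most $q$ transitions, realized by distinct blocks in chronological order. By V1, their costs sum to at least $V(i,j)$. Apply (12) successively, and take a union bound over chains and block indices. The result is $Cn_0^q\,e^{-(V(i,j)-q\delta_1)/T}$ plus a negligible term, which is at most $e^{-(V(i,j)-\delta)/T}$. □

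### A.5 Forest estimates

Optimality in (3) gives a constant $\Delta>0$ such that every forest $f\ne f_n$ satisfies

$$\operatorname{cost}(f)-\operatorname{cost}(f_n)\ \ge\ \begin{cases}-\lambda_n&\text{if $f$ has one more root than $f_n$,}\\ \Delta&\text{if it has as many roots,}\\ \lambda_{n+1}&\text{if it has one fewer.}\end{cases}\tag{13}$$

**Lemma A.5.** *Let $(Y_k)$ be an adapted process on $\mathcal V\cup\{\dagger\}$. Suppose each conditional transition probability from a valley $i$ to $j\ne i$ is at most $e^{-(V(i,j)-\delta')/T}$, and is at least $e^{-(V(i,j)+\delta')/T}$ on the edges of $f_n$. Let $R$ be the root set of $f_n$. For small $T$, with $C$ depending only on $|\mathcal V|$, the following hold conditionally on any past.*

*(i) The expected time to hit $R$ is at most $e^{(\lambda_n+C\delta')/T}$.*

*(ii) From $i$, the first root hit differs from the root of $i$ in $f_n$ with probability at most $e^{-(\Delta-C\delta')/T}$.*

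*(iii) From a valley $r\in R$, the next visit to $R$ is at a different root with probability at most $e^{-(\lambda_{n+1}-C\delta')/T}$.*

*(iv) From a valley $r\in R$, the expected number of visits to non-roots before the next visit to $R$ is at most $e^{-(\Delta-C\delta')/T}$.*

*Proof.* We use the following forest formulas (Freidlin & Wentzell, 2012, Chapter 6, §3; Pitman & Tang, 2018). Consider a finite Markov chain that can reach $R$ from every state. Give each forest the product of the transition probabilities on its edges as its weight. Let $Z_R$ be the total weight of forests with root set $R$, and let $Z_R(i\to j)$ be the weight of those in which $i$ has root $j$. Then, for $r\in R$ and $j\notin R$,

$$\Pr\nolimits_i(\text{hit }R\text{ at }r)=\frac{Z_R(i\to r)}{Z_R},\qquad \mathbb E_i[\text{visits to }j\text{ before }R]=\frac{Z_{R\cup\{j\}}(i\to j)}{Z_R}.\tag{14}$$

Our process is not Markov, so we average as in Derman & Strauch (1966). Start it at $i\notin R$ and stop it at $R$. The expected number $u_j$ of visits to $j$ is finite, by the lower bounds on the edges of $f_n$. Let $\bar P(j,k)$ be the expected number of transitions $j\to k$, divided by $u_j$. If $u_j=0$, take $\bar P(j,k)=e^{-V(j,k)/T}$ for $k\ne j$.

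The kernel $\bar P$ obeys the assumed bounds, and $u=e_i+u\bar P$ off $R$. This equation has a unique solution. Hence the process and the chain $\bar P$ have the same expected visits and the same hitting distribution, and (14) applies with weights from $\bar P$.

We have $Z_R\ge e^{-(\operatorname{cost}(f_n)+C\delta')/T}$, and each forest $f$ has weight at most $e^{-(\operatorname{cost}(f)-C\delta')/T}$. Parts (i) and (ii) now follow from the first two cases of (13).

For (iii) and (iv), condition on the first step $r\to k$, where $k\ne r$, and add this edge to the forests in the numerator of (14). No cycle arises, since the root of $k$ in those forests is not $r$. The resulting root set is $R\setminus\{r\}$ in (iii) and $(R\cup\{j\})\setminus\{r\}$ in (iv). The third and second cases of (13), respectively, give the bounds. □

### A.6 Proof of Theorem 3.2

Set $\theta_{\max}:=\lambda_L+1$. Choose small constants in the order $\varepsilon,w,w',\delta$, each sufficiently small given the earlier ones.

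**Start.** Apply Lemma A.3 with a small sublevel component around $r_0$ whose closure contains no other critical point. By Lemma A.4(ii) and (9), w.h.p. the iterate visits the ball of $r_0$ at a clock value in $[w,w+o(1)]$.

From that visit, divide the run into legs, and let $Y_k$ be their endpoints. Each leg but the last has flow time at least one. By (9), w.h.p. fewer than $1/\eta$ legs start before $\tau^*$, so union bounds need only cover that many. If a leg overruns the duration in Lemma A.4(ii), cut it off and record $\dagger$. This changes transition probabilities negligibly, and w.h.p. it never happens.

While the clock lies in a window $[\theta',\theta'']\subset[w,\theta_{\max}]$, Lemma A.4(i) gives the hypothesis of Lemma A.5 with

$$T=\theta''/\ell,\qquad \delta'=2\delta+C(\theta''-\theta')/\theta',\tag{15}$$

where $C$ depends only on the costs $V$. To apply Lemma A.5, we continue $Y$ beyond the window as an auxiliary Markov chain with jump probabilities $e^{-V(i,j)/T}$.

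**Returns are fast.** Start from any leg endpoint at a clock value $\theta\in[\lambda_n+w,\lambda_L+2w]$, and use the window $[\theta,\theta+w']$. Iterate Markov's inequality in Lemma A.5(i). Except with negligible probability, a root of $f_n$ is next visited within $O(\ell^2\eta^{-(\lambda_n+C\delta')/\theta})$ legs.

Each leg lasts at most $\eta^{-\delta/w}$. For small $w'$ and $\delta$, the total flow time is therefore at most $\eta^{-1+c}$ with $c>0$. By (9), the clock advances by $o(1)$. Thus w.h.p. every such return is completed before the auxiliary continuation begins.

**Plateaus.** Suppose $r_n\ne\dagger$ is visited at a clock value in $[\lambda_n+w,\lambda_n+w+o(1)]$. Consider the successive excursions from $r_n$ to the root set of $f_n$ that start before clock $\lambda_{n+1}-w$. Analyze each in its own window of width $w'$.

By Lemma A.5(iii), each excursion ends at another root with probability at most $\eta^{1+c}$. So w.h.p. all of them return to $r_n$. In particular there is no collapse, and $r_n$ is visited at a clock value in $[\lambda_{n+1}-w,\lambda_{n+1}-w+o(1)]$.

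Call a leg *exceptional* if it does not stay within $\varepsilon$ of $r_n$. Put $c':=\min\{\Delta,v_\varepsilon\}/(2\theta_{\max})$. By Lemmas A.4(iii) and A.5(iv), an excursion contains at most $\eta^{c'}$ exceptional legs in expectation. Their total flow time over all excursions has expectation at most

$$\eta^{-1+c'-\delta/w}=o\big(1/(\eta\ell)\big).$$

Hence w.h.p. all but $o(N)$ steps of the plateau lie within $\varepsilon$ of $r_n$.

**Jumps.** Suppose $r_{n-1}$ is visited at a clock value in $[\lambda_n-w,\lambda_n-w+o(1)]$. Apply Lemma A.5 for $f_n$ on the window $[\lambda_n-w,\lambda_n+2w]$. Since $\lambda_n\ge\lambda_1>0$, (15) gives $\delta'=O(w)$.

For small $w$, part (ii) shows that w.h.p. the first root hit by the continued process is $r_n$. Part (iii) and a union bound show that w.h.p. no other root is visited in the window. Because returns are fast, a root is in fact visited by clock $\lambda_n+w+o(1)$.

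If $r_n=\dagger$, collapse therefore occurs at clock $\lambda_n+O(w)$. Otherwise there is no collapse in the meantime, and the first visit to $r_n$ after clock $\lambda_n+w$ starts the next plateau.

**Step counts.** Induction on $n$ now describes the run up to collapse. By (8), plateau $n$ takes

$$N\Big(\frac{\lambda_{n+1}^{3/2}-\lambda_n^{3/2}}{F(r_n)}+O(\varepsilon+w)\Big)$$

steps. The initial phase and the jumps take $O(wN)$ steps in total. The constants in these two bounds depend only on $F$ and the levels. Since $\varepsilon$ and $w$ are arbitrarily small and $\Omega$ is bounded, all three limits follow. □

## B Proofs for Support over Leakage

### B.1 Proof of Theorem 4.1

**Reversibility.** When $M=F\cdot I$, the Lagrangian is $|\dot\omega+\nabla F|^2/(4F)$. It is at least the positive part of the derivative of $\log F$ along $\omega$. Reversing the velocity decreases it by exactly that derivative. Therefore

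$$W(\phi,\phi'):=V(\phi,\phi')+\log F(\phi)$$

is symmetric, and it is at least the infimum of $\max_\omega\log F$ over paths from $\phi$ to $\phi'$. Define $W(i,\dagger)$ by the same formula.

Conversely, take a path in $\Omega$ from a valley $i$ to a valley $j$ or to $\partial\Omega$, along which $F\le c$. We claim that there is a chain of valleys from $i$, ending at $j$ or at $\dagger$, whose links all have $W\le\log c$. If the path ends on $\partial\Omega$, the chain ends at $\dagger$.

To see this, note that the closed sets $A_k:=\{\phi:V(\phi,k)=0\}$, for $k\in\mathcal V\cup\{\dagger\}$, cover the path by V4. By connectedness, a sequence of them leads from the start to the end, with consecutive members meeting on the path. Truncate this sequence at the first $\dagger$. At a point $\phi$ of the path in $A_k\cap A_{k'}$,

$$W(k,k')\le W(k,\phi)+V(\phi,k')=W(\phi,k)=\log F(\phi)\le\log c .$$

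This proves the claim.

Together, the two directions identify $\log P(i)$. It is the minimum, over chains from $i$ to $\dagger$ or to a valley with smaller $F$, of the largest $W$ on the chain.

**Spanning trees.** Form an undirected multigraph on $\mathcal V$ and one ground vertex. Join valleys $i,j$ by an edge of weight $W(i,j)$. Join each valley $i$ to the ground by an *exit edge* of weight $W(i,\dagger)$ and by a *root edge* of weight $\lambda+\log F(i)$.

Orienting edges toward the ground gives a bijection between spanning trees and forests. The weight of a tree is the objective (3) plus a term that does not depend on the tree. For $\lambda\notin\{\lambda_n\}$, the optimal forest thus corresponds to the unique minimum spanning tree. We use two standard properties of that tree:

- An edge is absent from it exactly when its ends are joined by a path of strictly lighter edges.
- Its paths minimize the largest edge weight among paths with the same ends.

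(i) By the first property, $i$ fails to be a root exactly when a chain with all $W<\lambda+\log F(i)$ leads from $i$ to $\dagger$ or to a valley with smaller $F$. This happens exactly when $\lambda>\log(P(i)/F(i))$.

(ii) If $i$ is not a root, every edge on its tree path to the ground is lighter than its root edge. If this path ends with the root edge of $j$, then $F(j)<F(i)$.

(iii) Every edge from a valley in $G$ to a valley outside $G$ has weight at least $\log c$, and so does every exit edge from $G$. By the claim above, any two valleys in $G$ are therefore joined by a chain of edges lighter than $\log c$.

Let $\lambda<\log(c/F(\star))$. The root edge of $\star$ is then also lighter than $\log c$. By the second property, the tree path from any valley of $G$ to the ground uses only edges lighter than $\log c$. Its root therefore lies in $G$, and the itinerary stays in $G$ for all such $\lambda$.

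Every other valley $i\in G$ has $P(i)<c$ and $F(i)>F(\star)$. By (i), $\star$ is the only root in $G$ when $\lambda$ is slightly below $\log(c/F(\star))$. The itinerary is then at $\star$. □

### B.2 Proof of Proposition 4.3

An optimal forest at level $\lambda$ has no edge of cost above $\lambda$, since deleting such an edge would decrease (3). For $\lambda<h_{\rm out}$, no edge therefore enters $\dagger$, and $\star$ is a root. For $\lambda\in(h_{\rm in},h_{\rm out})$, no other valley is a root, since attaching it to $\star$ would decrease (3). Thus the itinerary does not reach $\dagger$ before level $h_{\rm out}$, and every valley has root $\star$ on the stated interval. □

### B.3 Proof of Proposition 4.4

Lemmas A.1–A.3 use neither A2 nor A3. Lemma A.3 gives the lower bound on $\tau$.

For the upper bound, let $\varpi(\phi):=\mu(\tilde g_\phi>0)$ be the predicted frequency of the first class. The coordinates of Lemma A.1 show that $\varpi$ is smooth, with $\nabla\varpi=\int\nabla\tilde g\,d\nu^{12}_\phi$. The hypothesis on the kernel gives

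$$|\nabla\varpi|^2=\iint\langle\nabla\tilde g(x),\nabla\tilde g(x')\rangle\,d\nu^{12}_\phi(x)\,d\nu^{12}_\phi(x')>0 .$$

By Cauchy–Schwarz, $\nabla\varpi^\top M\nabla\varpi\ge|\nabla\varpi|^4/F$, which is bounded away from zero on $\Omega$. For a large constant $A$, the function $U:=A\varpi$ thus satisfies $\mathcal H(\phi,\nabla U)\ge2$ on $\Omega$.

Take $\beta:=\ell/(2A)$. While the clock is in $[2A,2A+1]$ and $t<\tau$, we have $\beta T_t\ge1$. Since $U\ge0$, equation (7) gives

$$\mathbb E_te^{\beta U(\phi_{t+1})}\ge e^{\beta U(\phi_t)}+a_t .$$

Because $e^{\beta U}\le\eta^{-1/2}$, the expected flow time spent in this window before collapse is at most $\eta^{-1/2}$. By (9), crossing the window requires flow time of order $1/(\eta\ell)$. Collapse therefore occurs before clock $2A+1$ w.h.p., and (8) gives $\tau\le c_+N$. □
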